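# An a posteriori error approach to the Lyapunov analysis of a distributed estimator for MISO FIR systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed estimator of Steentjes, Lazar and Van den Hof for multi-input-single-output (MISO) finite impulse response (FIR) systems is analyzed for noise-free data. Their main theorem states that suitable weights make a quadratic form a Lyapunov function, provided that the estimation error is never orthogonal to the regressor. Under the same hypotheses, the Lyapunov bounds and the strict decrease along the solution are proved here in a few lines, with a less restrictive condition on the weights. The printed theorem also asserts a time-independent decrease margin. That assertion is shown to be false, so the theorem cannot be proved in its literal form. For bounded, persistently exciting regressors and sufficiently large weights, a multi-step margin and global asymptotic stability are obtained instead.

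## 1. Introduction

Recursive least squares estimation of a MISO system requires a dense covariance matrix, which is costly when there are many inputs. Steentjes, Lazar and Van den Hof (2018), cited below as [SLV], proposed local estimators that each keep one diagonal block and share a scalar prediction error. Their main result, Theorem 4.3, concerns a Lyapunov function for this scheme. We know of no proof of it other than the original one. A related block-diagonal algorithm is evaluated experimentally by Hou et al. (2026).

Two lines of earlier work are relevant. The first analyzes a single update through an energy balance between the errors before and after it (Goodwin and Sin, 1984; Sayed et al., 2003). Our proof applies this classical idea to the local errors of the modules. The second derives convergence from excitation over time windows (Anderson and Johnson, 1982; Lai and Bernstein, 2023), or from a decrease over several steps (Aeyels and Peuteman, 1998; Geiselhart et al., 2014). We use those ideas in Section 4.3.

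In this paper, we write the one-step difference of the Lyapunov candidate as the usual least squares decrease, plus a sum of squares, minus the square of a sum. Suitable weights can be read off from this identity (Theorem 4.1). It yields everything that the argument in [SLV] establishes: the Lyapunov bounds and, for noise-free data under non-orthogonality, strict decrease along the solution.

The last step in [SLV] passes from strict decrease to a time-independent margin. We do not prove that step under the original hypotheses, because it has counterexamples (Proposition 4.5). We recover the margin along the solution when the regressors are also bounded and persistently exciting (Corollary 4.7). The proof of Theorem 4.1 uses none of these later results.

## 2. Preliminaries and problem formulation

We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm, and $\succeq$ for the semidefinite order. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $\mathbb R_{\ge0}$ that vanish at zero.

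### 2.1 Concepts from Lyapunov theory

For a system $x(t+1)=f(x(t),t)$, let $s(t,\tau,\xi)$ be the solution with $x(\tau)=\xi$. For $W:\mathbb R^n\times\mathbb N\to\mathbb R$, put $\Delta W(\xi,\tau):=W(f(\xi,\tau),\tau+1)-W(\xi,\tau)$.

**Definition 2.1** ([SLV], Definition 2.8). $W$ is a *Lyapunov function* if, for all $(\xi,\tau)$,

$$k_1(\|\xi\|)\le W(\xi,\tau)\le k_2(\|\xi\|,\tau),\tag{1}$$

$$\Delta W(\xi,\tau)\le-k_3(\|\xi\|),\tag{2}$$

where $k_1,k_2(\cdot,\tau)\in\mathcal K_\infty$, and $k_3$ is continuous, zero at zero and positive elsewhere.

An inequality holds *along a solution* $x$ if it holds at all pairs $(\xi,\tau)=(x(k),k)$. We call $k_3$ a *margin*.

### 2.2 Prediction error set-up

The system has $m$ inputs $u_i$, and its noise-free output is

$$y(t)=\sum_{i=1}^m\varphi_i^\top(t)\theta_i^0,\qquad \varphi_i(t):=\operatorname{col}\big(u_i(t),\dots,u_i(t-n_i+1)\big).$$

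Stacking the blocks gives $\varphi(t),\theta^0\in\mathbb R^n$, where $n=\sum_i n_i$. The stacked estimate is $\hat\theta_B(k)$, and its error is $\tilde\theta_B(k):=\hat\theta_B(k)-\theta^0$.

### 2.3 Problem formulation

The estimator, recalled in Section 3, has a gain matrix $\Sigma_B(k)$ and free weights $\gamma_i(k)$. Theorem 4.3 of [SLV] assumes $\Sigma_B(0)\succ0$ and

$$\varphi^\top(k+1)\tilde\theta_B(k)\ne0\qquad\text{for all }k\in\mathbb N.\tag{3}$$

It asserts that, for some weights,

$$W_B(\xi,k):=\xi^\top\Sigma_B^{-1}(k)\xi$$

is a Lyapunov function for the error dynamics. The proof there establishes (1), then establishes $\Delta W_B<0$ along $\tilde\theta_B$, and finally declares the latter equivalent to (2). Our aims are to prove the first two claims simply and to determine when the third is valid.

## 3. Distributed estimation algorithm

Fix a design parameter $\sigma>0$, matrices $\Sigma_i(0)\succ0$ and weights $\gamma_i(k)>0$. In the scheme of [SLV], module $i$ computes

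$$\hat\theta_i(k+1)=\hat\theta_i(k)+\alpha_B(k)\Sigma_i(k)\varphi_i(k+1)\big(y(k+1)-\varphi^\top(k+1)\hat\theta_B(k)\big),\tag{4}$$

$$\Sigma_i^{-1}(k+1)=\Sigma_i^{-1}(k)+\gamma_i^{-2}(k)\,\varphi_i(k+1)\varphi_i^\top(k+1).\tag{5}$$

With $\Sigma_B:=\operatorname{diag}(\Sigma_1,\dots,\Sigma_m)$, the common step size is

$$\alpha_B(k):=\big(\sigma^2+\varphi^\top(k+1)\Sigma_B(k)\varphi(k+1)\big)^{-1}.\tag{6}$$

Subtracting $\theta^0$ gives the error dynamics

$$\tilde\theta_B(k+1)=F(k)\tilde\theta_B(k),\qquad F(k):=I_n-\alpha_B(k)\Sigma_B(k)\varphi(k+1)\varphi^\top(k+1).\tag{7}$$

## 4. Convergence analysis

### 4.1 Decrease along the solution

Given $(\xi,k)$, abbreviate $\varphi=\varphi(k+1)$, $\Sigma_B=\Sigma_B(k)$, $\alpha_B=\alpha_B(k)$ and $\xi^+=F(k)\xi$. Define

$$e:=\varphi^\top\xi,\qquad z_i:=\varphi_i^\top\xi_i^+,\qquad r:=\sum_{i=1}^m z_i=\varphi^\top\xi^+.$$

Thus $e$ is the a priori error, $z=\operatorname{col}(z_1,\dots,z_m)$ collects the local a posteriori errors, and $r$ is their total. These quantities involve only weights from times before $k$.

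**Theorem 4.1.** *Consider (5)–(7) with $\sigma>0$ and $\Sigma_B(0)\succ0$. For all weights, $W_B$ satisfies (1) and*

$$\Delta W_B(\xi,k)=-\alpha_Be^2+\left[\sum_{i=1}^m\frac{z_i^2}{\gamma_i^2(k)}-\frac{r^2}{\sigma^2}\right].\tag{8}$$

*If $e\neq0$, then $r\ne0$, and any choice*

$$\gamma_i(k)\ge\sigma\|z\|/|r|,\qquad i=1,\dots,m,\tag{9}$$

*gives $\Delta W_B(\xi,k)\le-\alpha_Be^2<0$. In particular, under (3), choosing the weights successively by (9) with $\xi=\tilde\theta_B(k)$ makes $W_B$ strictly decreasing along $\tilde\theta_B$.*

**Proof.** By (5), $\Sigma_B^{-1}(k)\succeq\Sigma_B^{-1}(0)$. So (1) holds with $k_1(\rho)=\lambda_{\min}(\Sigma_B^{-1}(0))\rho^2$ and $k_2(\rho,k)=\lambda_{\max}(\Sigma_B^{-1}(k))\rho^2$.

Multiplying $\xi^+-\xi=-\alpha_Be\,\Sigma_B\varphi$ by $\varphi^\top$ and using (6) gives

$$r=\sigma^2\alpha_Be.\tag{10}$$

Factoring a difference of squares, we obtain

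$$W_B(\xi^+,k)-W_B(\xi,k)=(\xi+\xi^+)^\top\Sigma_B^{-1}(\xi^+-\xi)=-\alpha_Be\,(e+r)=-\alpha_Be^2-\frac{r^2}{\sigma^2}.$$

By (5), passing from $W_B(\xi^+,k)$ to $W_B(\xi^+,k+1)$ adds $\sum_i z_i^2/\gamma_i^2(k)$. This proves (8). If $e\ne0$, then $r\ne0$ by (10), and (9) makes the bracket in (8) non-positive. ∎

**Remark 4.2.** Treating the parameter update and the gain update separately is as in [SLV]. Their expansion of the matrix products, their check of an admissible step-size interval and their Cauchy–Schwarz estimate are no longer needed. Neither is their separate calculation for the central estimator ([SLV], Appendix C). That estimator is the case $m=1$, $\gamma_1=\sigma$, in which the bracket in (8) vanishes.

**Remark 4.3.** In the present notation, the sufficient condition of [SLV] is

$$\|z\|^2\sum_i\gamma_i^{-2}(k)<\alpha_Be^2+r^2/\sigma^2 .$$

By (8), the sum may be replaced by a maximum. Both this condition and (9) depend on the unknown error.

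The limiting case $\sigma=0$ is also covered. If $e\ne0$, then $\alpha_B$ is defined and $r=0$, and the same calculation gives (8) without its last term. Any $\gamma_i^2(k)>\|z\|^2/(\alpha_Be^2)$ then gives strict decrease.

Assumption (3) concerns a solution that itself depends on the weights. Theorem 4.1, like the proof in [SLV], uses it for the weights being selected. The next result shows that this involves no circularity.

**Proposition 4.4.** *Fix $\sigma>0$, the inputs, $\Sigma_B(0)$ and $\tilde\theta_B(0)$. If (3) holds for some sequence of weights, then it holds for a sequence that also satisfies (9) along its solution and exceeds any prescribed constant.*

**Proof.** See Appendix A.

### 4.2 The time-independent margin

Strict decrease does not imply (2), even if (2) is required only along the solution.

**Proposition 4.5.** *Consider (5)–(7) with $\sigma>0$ and $\Sigma_B(0)\succ0$.*

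*(a) If $n\ge2$, no weights make $W_B$ satisfy (2) for all $(\xi,\tau)$.*

*(b) Suppose that $W_B$ strictly decreases along a solution. Then (2) holds along that solution for some margin if and only if the solution tends to zero.*

*(c) Let $m=n=1$, $\sigma=1$, $\Sigma_B(0)=1$ and $u_1(t)=2^{-t}$. For all weights and all $\tilde\theta_B(0)\ne0$, assumption (3) holds, but (2) fails along the solution for every margin.*

**Proof.** See Appendix B.

Parts (a) and (c) refute the literal statement of Theorem 4.3 of [SLV]. By (b), a margin along the solution requires a hypothesis that forces convergence.

### 4.3 Convergence under persistent excitation

Suppose that there are $L,\mu>0$ and an integer $T\ge1$ such that, for all $\tau\in\mathbb N$,

$$\|\varphi(\tau+1)\|\le L,\qquad\sum_{t=\tau+1}^{\tau+T}\varphi(t)\varphi^\top(t)\succeq\mu I_n.\tag{11}$$

Put $p:=\lambda_{\max}(\Sigma_B(0))$ and $c:=\mu\,(1+TpL^2/\sigma^2)^{-2}$. Summing (8) over a window gives the following result. It requires neither (3) nor knowledge of $\theta^0$, and it allows constant weights.

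**Theorem 4.6.** *Let $\sigma>0$ and $\Sigma_B(0)\succ0$. Assume (11) and*

$$\gamma_i^2(k)\ge\sigma^2TL^2/c\qquad\text{for all }i,k.\tag{12}$$

*Then the solutions of (7) satisfy, for all $(\xi,\tau)$,*

$$W_B(s(\tau+T,\tau,\xi),\tau+T)-W_B(\xi,\tau)\le-\frac{c}{\sigma^2}\|\xi\|^2.\tag{13}$$

*Moreover, $V(\xi,\tau):=\sum_{k=\tau}^{\tau+T-1}W_B(s(k,\tau,\xi),k)$ is a Lyapunov function in the sense of Definition 2.1, and the origin of (7) is globally asymptotically stable.*

**Proof.** See Appendix C.

**Corollary 4.7.** *Let $\sigma>0$ and $\Sigma_B(0)\succ0$. Assume (11), and assume (3) for some weights. Then there are weights for which $W_B$ satisfies (1), and satisfies (2) along $\tilde\theta_B$.*

**Proof.** Proposition 4.4 provides weights for which (3), (9) and (12) hold. The decrease is strict by Theorem 4.1, and $\tilde\theta_B(k)\to0$ by Theorem 4.6. Now apply Proposition 4.5(b). ∎

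## 5. Numerical example

Take $m=2$, $n_1=n_2=1$, $\sigma=1$, $\Sigma_B(0)=I_2$, $\tilde\theta_B(0)=\operatorname{col}(1,0)$ and $u_1\equiv u_2\equiv1$. At $k=0$,

$$\alpha_B=\tfrac13,\qquad e=1,\qquad z=\tilde\theta_B(1)=\operatorname{col}\big(\tfrac23,-\tfrac13\big),\qquad r=\tfrac13.$$

Condition (9) reads $\gamma_i(0)\ge\sqrt5$. With equality, $W_B$ falls from $1$ to $2/3$, so the bound in Theorem 4.1 is attained. With the least squares choice $\gamma_i(0)=\sigma$, it rises to $10/9$.

Since the regressor is constant, (10) gives $e(k+1)=r(k)=\alpha_B(k)e(k)>0$. Hence (3) holds for all weights. By (7), the second component of the error decreases at every step, so it is at most $-1/3$ for $k\ge1$. Convergence can therefore fail under (3) even when the inputs do not decay.

If instead $u_2(t)=(-1)^t$, then (11) holds with $T=\mu=L^2=2$, and $c=2/25$. By Theorem 4.6, any constant weights $\gamma_i\ge\sqrt{50}$ give convergence from every initial estimate.

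## 6. Conclusions

For noise-free data under non-orthogonality, one identity in the a posteriori errors gives the strict decrease of $W_B$ along the solution, for the central and the distributed estimator alike. The time-independent margin stated in [SLV] does not follow from these hypotheses. For bounded, persistently exciting regressors and sufficiently large weights, the same identity gives a multi-step margin and convergence to the true parameters.

## Appendix A. Proof of Proposition 4.4

Let $K\subset\mathbb R$ be the countable field generated by $\sigma$ and the entries of $\Sigma_B(0)$, $\tilde\theta_B(0)$ and all $\varphi(t)$. By (5)–(7), $e(k)=\varphi^\top(k+1)\tilde\theta_B(k)$ is a rational function over $K$ of the weights before time $k$, and it is defined for all positive weights. By hypothesis, it is not the zero function. It is therefore non-zero whenever those weights are algebraically independent over $K$.

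Choose the weights one at a time, in order of increasing $k$. Take each one above both the prescribed constant and the bound (9), and transcendental over the field generated by $K$ and the earlier choices. The last requirement excludes only countably many numbers. At every stage the weights already chosen are algebraically independent over $K$. Hence $e(k)\ne0$, the bound (9) is finite, and the construction continues. ∎

## Appendix B. Proof of Proposition 4.5

(a) Take $\xi\ne0$ orthogonal to $\varphi(k+1)$. Then $e=r=0$, so (8) gives $\Delta W_B(\xi,k)\ge0$.

(b) Put $d_k:=-\Delta W_B(\tilde\theta_B(k),k)>0$ and $\rho_k:=\|\tilde\theta_B(k)\|$. Since $W_B$ is non-negative and decreasing along the solution, $d_k\to0$. By (1), the sequence $\rho_k$ is bounded.

If a margin exists, then $k_3(\rho_k)\le d_k\to0$. Every cluster point of $\rho_k$ is then a zero of $k_3$, so $\rho_k\to0$.

Conversely, let $\rho_k\to0$. Following the extension formula of McShane (1934), set

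$$k_3(\rho):=\inf_{k\in\mathbb N}\big(d_k+|\rho-\rho_k|\big).$$

This function is 1-Lipschitz, with $k_3(0)=0$ and $k_3(\rho_k)\le d_k$. For $\rho>0$, the terms of the infimum are positive and tend to $\rho$, so $k_3(\rho)>0$.

(c) Here $F(k)=(1+4^{-k-1}\Sigma_B(k))^{-1}$ and $0<\Sigma_B(k)\le1$. Hence

$$|\tilde\theta_B(k)|\ge|\tilde\theta_B(0)|\prod_{t\ge1}(1+4^{-t})^{-1}\ge\exp(-1/3)\,|\tilde\theta_B(0)|.$$

So (3) holds and the solution does not tend to zero. If (2) held along it, the decrease would be strict, contradicting (b). ∎

## Appendix C. Proof of Theorem 4.6

Write $x_k:=s(k,\tau,\xi)$, $r_k:=\varphi^\top(k+1)x_{k+1}$ and $R:=\big(\sum_{k=\tau}^{\tau+T-1}r_k^2\big)^{1/2}$. By (7) and (10),

$$x_k-x_{k+1}=\sigma^{-2}r_k\,\Sigma_B(k)\varphi(k+1).$$

Since $\Sigma_B(k)\preceq pI_n$, it follows that $\|x_j-x_l\|\le\sigma^{-2}pL\sqrt T\,R$ for $\tau\le j,l\le\tau+T$.

Fix such a $j$ and write $\varphi^\top(k+1)x_j=r_k+\varphi^\top(k+1)(x_j-x_{k+1})$. Then (11) and the triangle inequality in $\mathbb R^T$ give

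$$\sqrt\mu\,\|x_j\|\le\Big(\sum_{k=\tau}^{\tau+T-1}\big(\varphi^\top(k+1)x_j\big)^2\Big)^{1/2}\le\Big(1+\frac{TpL^2}{\sigma^2}\Big)R.$$

That is,

$$c\|x_j\|^2\le R^2,\qquad\tau\le j\le\tau+T.\tag{14}$$

Now apply (8) at $(x_k,k)$ for $\tau\le k<\tau+T$. By (10) and $\sigma^2\alpha_B\le1$, we have $\alpha_Be^2\ge r_k^2/\sigma^2$. By (14), $\|z\|^2\le L^2\|x_{k+1}\|^2\le L^2R^2/c$. With (12), this gives

$$\Delta W_B(x_k,k)\le-\frac{2r_k^2}{\sigma^2}+\frac{R^2}{\sigma^2T}.$$

The sum over the window is at most $-R^2/\sigma^2$, and (14) with $j=\tau$ yields (13).

Each $V(\cdot,\tau)$ is a quadratic form with $V(\xi,\tau)\ge W_B(\xi,\tau)\ge\|\xi\|^2/p$, so $V$ satisfies (1). The difference $\Delta V(\xi,\tau)$ telescopes to the left side of (13), so $V$ satisfies (2) with $k_3(\rho)=c\rho^2/\sigma^2$. Summing this inequality along a solution gives

$$\sum_{k\ge\tau}\|x_k\|^2\le\frac{\sigma^2}{c}V(\xi,\tau).$$

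The right side is finite and tends to zero as $\xi\to0$. This proves both global attractivity and stability. ∎
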